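\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{On the Trade-off between Basis Size and Rounds for Restricted Lagrangian Cuts in Stochastic Covering Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far restricted separation of Lagrangian cuts can be improved by a better choice of basis. We consider two-stage stochastic integer programs of covering type with $n$ binary first-stage variables. In each of $T$ rounds, every scenario selects a $K$-dimensional subspace using its own data and the earlier master solutions, and all Lagrangian cuts from that subspace are added. For every such rule there is an instance on which, under worst-case tie-breaking in the master problem, the bound falls short of the Lagrangian dual bound by a factor $\Omega(n/((K+\log n)T))$. For $K\ge2$ we give a rule with factor $O(1+n\log^2(2T)/(KT))$ under any tie-breaking. It reaches a factor $1+\epsilon$ in $O(\epsilon^{-4}(n/K)\log^2 n)$ rounds. If each scenario fixes its subspaces in advance, or if all scenarios use the same subspaces, then for $K\ge\log n$ the best factor is $\Theta(1+n/(K+\log T))$, regardless of tie-breaking.
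\end{abstract}

\section{Introduction}\label{sec:intro}

We study the limits of cut generation for two-stage stochastic integer programs (SIPs) of the form
\begin{equation}\label{SIP}
z_{\rm IP}=\min_x\Big\{c^\top x+\sum_{s\in S}p_sQ_s(x):\ Ax\ge a,\ x\in\{0,1\}^n\Big\}.
\end{equation}
The finite set $S$ indexes scenarios with probabilities $p_s$. The recourse cost in scenario $s$ is
\[
Q_s(x)=\min_y\{(q^s)^\top y:\ W^sy\ge h^s-B^sx,\ y\in Y\},
\]
where $Y$ may impose integrality. We call \eqref{SIP} a \emph{covering instance} if $c>0$, $A\ge0$, each $Q_s$ is nonnegative and nonincreasing on $\{0,1\}^n$, and the all-ones vector $\one$ is feasible with finite cost. For example, the stochastic server location problem used in \cite{CL} is a covering instance once the constant $Q_s(\one)$ is subtracted from each $Q_s$.

Lagrangian cuts \cite{LG,BDD,ZAS} strengthen the Benders master problem of \eqref{SIP}. Together they give the Lagrangian dual bound $z_D$ \cite{CS,CL}, but separating them is expensive. Chen and Luedtke \cite{CL} therefore search for cut coefficients only in the span of $K$ basis vectors. Each scenario takes its basis from its own Benders cuts and revises it as the master solution changes. They motivate this approach by showing that the single vector $c$ gives the perfect information bound. Their convergence theorem concerns a fixed subspace, and they examine the effect of $K$ and of changing the basis experimentally.

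This leaves open what the best rule for selecting bases could achieve. Dimension alone is no obstacle, since optimal dual multipliers give one cut per scenario that attains $z_D$ \cite{CGL,LG}. Those multipliers depend on all scenarios, however. The rules in \cite{CL} are \emph{local}: a scenario learns about the others only through the master solutions. We ask how close to $z_D$ a local rule can get with $T$ bases of size $K$.

Later work has studied other ways of generating Lagrangian cuts \cite{BK,LuoGao}. Kothari et al.\ \cite{KLM} restrict the dual space by aggregating nonanticipativity constraints, update the aggregation weights from residuals, and prove asymptotic convergence. Dey et al.\ \cite{DMW} bound the strength of cuts with prescribed supports, which corresponds to fixed coordinate subspaces. We know of no earlier bounds relating $K$, $T$ and the distance to $z_D$ for general subspaces.

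There are also related lower bounds in other models. Klein and Young \cite{KY} bound the iterations of Dantzig--Wolfe methods that access a subproblem through an optimization oracle. In our model a scenario has unlimited access to its own subproblem. Dobzinski et al.\ \cite{DNO} prove communication lower bounds for allocation problems in which a player cannot tell its private items from those it shares with others. We borrow this way of hiding information. Their bounds count bits and do not apply to a real subspace with all of its cuts.

Our contributions for covering instances are as follows.
\begin{enumerate}
\item We show that every local rule can be held at the linear programming (LP) bound for $T$ rounds, while $z_D$ is larger by a factor $\Omega(n/((K+\log n)T))$ (Theorem \ref{thm:local}). The rule may be randomized and computationally unbounded. As in the classical lower bound for Kelley's method \cite[Section 3.3.2]{Nes}, ties among optimal master solutions are broken adversarially.
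\item We give a local rule that matches this bound within a factor $O(\log^2(2T))$ when $K\ge\log n$, for any tie-breaking (Theorem \ref{thm:upper} and Corollary \ref{cor:main}). Up to logarithmic factors, $n/K$ rounds are thus necessary and sufficient for a local rule to come within any fixed factor greater than one of $z_D$.
\item We show that this rate needs bases that are both adaptive and scenario-specific. Without either feature, $T$ enters only through its logarithm (Theorem \ref{thm:shared} and Corollary \ref{cor:static}).
\end{enumerate}
Table \ref{tab} collects the results. Throughout, $T$ counts bases per scenario. We do not bound the number of integer programs solved while working with one basis.

\begin{table}[hbt]
\centering
\caption{Best worst-case ratio $z_D/z_T$ on covering instances, where $z_T$ is the bound after $T$ rounds and $\max\{2,\ln n\}\le K\le n$.}\label{tab}
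\begin{tabular}{ll}
\toprule
Choice of bases & Ratio\\
\midrule
From the scenario's own Benders cuts & $\Omega(n)$\\
Local, fixed in advance & $\Theta(1+n/(K+\log T))$\\
Common to all scenarios, with full information & $\Theta(1+n/(K+\log T))$\\
Local and adaptive, worst-case ties & $\Omega(1+\frac{n}{KT})$ and $O(1+\frac{n\log^2(2T)}{KT})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. For a vector $u$, the positive and negative parts are $u^+,u^-\ge0$, and $u(H)=\sum_{i\in H}u_i$.

\subsection{Restricted Lagrangian Cuts}

Let $E^s=\{(x,\theta_s)\in\{0,1\}^n\times\R: Ax\ge a,\ \theta_s\ge Q_s(x)\}$. The Lagrangian cut with coefficients $(\pi,\pi_0)\in\R^n\times\R_+$ is
\begin{equation}\label{cut}
\pi^\top x+\pi_0\theta_s\ \ge\ \min\{\pi^\top\xi+\pi_0\vartheta:(\xi,\vartheta)\in E^s\}.
\end{equation}
These cuts describe the polyhedron $\conv(E^s)$, and by \cite[Theorem 3]{CL},
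\begin{equation}\label{zD}
z_D=\min\Big\{c^\top x+\sum_{s\in S}p_s\theta_s:\ (x,\theta_s)\in\conv(E^s),\ s\in S\Big\}.
\end{equation}
For a subspace $V\subseteq\R^n$, let $P_s(V)$ be the set of points that satisfy \eqref{cut} for all $\pi\in V$ and $\pi_0\ge0$.

\begin{lem}\label{lem:witness}
A point $(x,\theta_s)$ lies in $P_s(V)$ if and only if there is a vector $\xi$ with $(\xi,\theta_s)\in\conv(E^s)$ and $\xi-x\in V^\perp$.
\end{lem}
\begin{proof}
The set $\conv(E^s)+(V^\perp\times\{0\})$ is a nonempty polyhedron. The function $\pi^\top x+\pi_0\theta_s$ is bounded below on it exactly when $\pi\in V$ and $\pi_0\ge0$, and its minimum is then the right-hand side of \eqref{cut}. Hence this polyhedron equals $P_s(V)$.
\end{proof}
We call such a vector $\xi$ a \emph{witness}.

\subsection{Rules for Selecting Bases}\label{sec:model}

In round $t=1,\dots,T$, each scenario $s$ selects at most $L$ subspaces, each of dimension at most $K$. We take $L=1$ unless stated otherwise. Let $\mathcal V_s^t$ be the collection of subspaces selected by $s$ in rounds $1,\dots,t$, with $\mathcal V_s^0=\emptyset$. The master problem of round $t\ge0$ is
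\begin{equation}\label{master}
\begin{aligned}
z_t=\min\ &c^\top x+\sum_{s\in S}p_s\theta_s\\
\text{s.t. }&Ax\ge a,\quad x\in[0,1]^n,\quad\theta\ge0,\\
&(x,\theta_s)\text{ satisfies all Benders cuts of scenario }s, &&s\in S,\\
&(x,\theta_s)\in P_s(V), &&V\in\mathcal V_s^t,\ s\in S.
\end{aligned}
\end{equation}
The solver returns some optimal solution $(x^t,\theta^t)$. We have $z_0\le z_1\le\dots\le z_T\le z_D$, and we call $z_0$ the LP bound.

A rule is \emph{local} if the selection of scenario $s$ in round $t$ depends only on $(c,A,a,p)$, the data of scenario $s$, and the solutions $(x^\tau,\theta^\tau)$ with $\tau<t$. A randomized rule may also use random bits, which can be shared by all scenarios. A local rule is \emph{nonadaptive} if it ignores the master solutions.

The rules \emph{Rstr1}, \emph{Rstr2} and \emph{RstrMIP} of \cite{CL} are local, with one round for each pass of Lagrangian separation in \cite[Algorithm 2]{CL}. Exact separation of one cut per pass corresponds to a local rule with $K=1$, namely the span of the cut found. That algorithm adds only some of the cuts in \eqref{master}. Our lower bounds cover this case as well.

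\subsection{Counting Threshold Sets}

For a subspace $V\subseteq\R^n$, let $\mathcal J(V)$ be the family of sets $\{i\in[n]:\pi_i+\mu i>\mu_0\}$ with $\pi\in V$ and $\mu,\mu_0\in\R$.

\begin{lem}\label{lem:count}
Suppose $\dim V\le K$ and $r\ge128(K+2)$. For every $I\subseteq[n]$ with $|I|\le2r$, there are at most $e^{r/16}$ distinct sets $J\cap I$ with $J\in\mathcal J(V)$.
\end{lem}
\begin{proof}
The members of $\mathcal J(V)$ are the positivity sets of a vector space of functions of dimension at most $\nu=K+2$. Such a family has Vapnik--Chervonenkis dimension at most $\nu$ \cite{Dud}. By Sauer's lemma \cite{Sau} it induces at most $(2er/\nu)^\nu$ subsets of $I$. Finally, $\ln(2e\zeta)/\zeta\le1/16$ for $\zeta=r/\nu\ge128$.
\end{proof}

Both lower bounds use the parameter
\begin{equation}\label{def:r}
r=8\big\lceil16(K+2)+2\ln(Ln^3)\big\rceil=O(K+\log(Ln)).
\end{equation}
It is a multiple of $8$ and satisfies $r\ge128(K+2)$ and $Le^{-r/16}\le n^{-3}$.

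\section{Lower Bounds for Restricted Separation}

\subsection{Local Rules}

We first describe the instances. Let $r$ be a positive multiple of $8$, and let $T\ge0$ and $N\ge8$ be integers with $Nr(T+1)\le n$. Fix $r(T+1)$ disjoint \emph{groups} of $N$ first-stage variables each, and divide the groups into \emph{batches} $0,1,\dots,T$ of $r$ groups each. A \emph{labeling} lists the indices of each group $g$ in some order $i(g,0),\dots,i(g,N-1)$. We call $i(g,0)$ the \emph{hub} of $g$ and $i(g,s)$ its \emph{leaf} for scenario $s$.

Let $S=[N-1]$, $p_s=1/(N-1)$ and $c=\one$. The only first-stage constraint is $\one^\top x\ge r$. The recourse problem is
\begin{equation}\label{instance}
\begin{aligned}
Q_s(x)=\min\ &Ny_0\\
\text{s.t. }&2y_g\le x_{i(g,0)}+x_{i(g,s)},\quad y_g\in\{0,1\}\qquad\text{for all groups }g,\\
&y_0+\textstyle\sum_gy_g\ge r/8,\quad y_0\ge0.
\end{aligned}
\end{equation}
For binary $x$, we have $Q_s(x)=N(r/8-f_s(x))^+$, where $f_s(x)$ counts the pairs $\{i(g,0),i(g,s)\}$ with both variables equal to one. The data of scenario $s$ reveal these unordered pairs, but not which member of a pair is the hub.

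Let $\hat x^t$ be the indicator vector of the $r$ hubs in batch $t$.

\begin{prop}\label{prop:values}
For every labeling, $z_0=r$ and $z_D=z_{\rm IP}=Nr/8$. Each point $(\hat x^t,0)$ is optimal for the master problem of round $0$.
\end{prop}
\begin{proof}
The constraints $\one^\top x\ge r$ and $\theta\ge0$ give $z_0\ge r$. At $\hat x^t$, the LP relaxation of \eqref{instance} has value zero: set $y_g=1/2$ in batch $t$ and all other variables to zero. So $(\hat x^t,0)$ satisfies all Benders cuts and has value $r$.

Every point of $E^s$ satisfies
\[
\theta_s+\sum_gx_{i(g,0)}+(N-1)\sum_gx_{i(g,s)}\ \ge\ N(r/8-f_s(x))^++Nf_s(x)\ \ge\ Nr/8 .
\]
Averaging the resulting linear inequalities over $s$ gives $z_D\ge Nr/8$. Setting all variables of $r/8$ groups to one is feasible because $N\ge8$, and has total cost $Nr/8$.
\end{proof}

The next lemma shows that a subspace chosen without knowing the hubs of a batch is unlikely to contain any cut that separates the corresponding point.

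\begin{lem}\label{lem:hide}
Let $r\ge128(K+2)$. Fix a scenario $s$, its unordered pairs, a batch $t$, and a subspace $V$ with $\dim V\le K$. In each of the $r$ pairs of batch $t$, choose the hub uniformly and independently. Then $(\hat x^t,0)\in P_s(V)$ with probability at least $1-e^{-r/16}$.
\end{lem}
\begin{proof}
Let $I$ be the union of the $r$ pairs. For $\pi\in V$, sort $I$ by the value $\pi_i$, breaking ties by the index $i$, and let $J(\pi)$ consist of the $r$ largest elements. Taking $\mu>0$ small shows that $J(\pi)$ is the intersection of $I$ with a member of $\mathcal J(V)$. By Lemma \ref{lem:count} there are at most $e^{r/16}$ sets $J(\pi)$. They do not depend on the choice of hubs.

For a fixed $J\subseteq I$ of size $r$, the number of hubs in $J$ is a sum of $r$ independent $0$--$1$ variables, and its mean is $r/2$. By Hoeffding's inequality it is below $r/4$ with probability at most $e^{-r/8}$. Hence, with probability at least $1-e^{-r/16}$, every $J(\pi)$ contains at least $r/4$ hubs. Assume this event occurs, and fix $\pi\in V$.

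The number of leaves in $I\setminus J(\pi)$ equals the number of hubs in $J(\pi)$. We can therefore pick $r/8$ pairs whose leaf is outside $J(\pi)$, and then $r/8$ other pairs whose hub is in $J(\pi)$. Obtain $\xi$ from $\hat x^t$ by setting the leaves of the first pairs to one and the hubs of the second pairs to zero. Then $\one^\top\xi=r$ and $f_s(\xi)=r/8$, so $(\xi,0)\in E^s$. No added index has a larger value of $\pi$ than a removed index, so $\pi^\top\xi\le\pi^\top\hat x^t$. Thus $(\hat x^t,0)$ satisfies \eqref{cut} for every $\pi_0\ge0$.
\end{proof}

\begin{thm}\label{thm:local}
Let $r$ be given by \eqref{def:r}, and let $N$ be an integer with $9\le N\le n/(r(T+1))$. Consider any local rule, possibly randomized, that selects at most $L$ subspaces of dimension at most $K$ per scenario and round. There is a covering instance with $n$ first-stage variables and $N-1$ scenarios, and a choice of optimal master solutions, such that with probability at least $1-1/n$,
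\[
z_T=z_0=\frac8N\,z_D .
\]
\end{thm}
\begin{proof}
Label the groups uniformly at random and independently. Define the collections $\mathcal V_s^t$ by supplying the rule with the history $(\hat x^0,0),\dots,(\hat x^{t-1},0)$. If the rule is undefined on this history, let it select $\{0\}$.

Fix $s$ and $t\in[T]$. Condition on the random bits of the rule, the unordered pairs of scenario $s$, and the labels in batches $0,\dots,t-1$. This determines the at most $LT$ subspaces in $\mathcal V_s^t$. The hubs of batch $t$ remain independent and uniform in their pairs. By Lemma \ref{lem:hide} and a union bound, the event
\begin{equation}\label{event}
(\hat x^t,0)\in P_s(V)\qquad\text{for all }s\in S,\ t\in[T],\ V\in\mathcal V_s^t
\end{equation}
fails with probability at most $NT^2Le^{-r/16}\le1/n$. By averaging, there is a fixed labeling for which \eqref{event} holds with probability at least $1-1/n$ over the bits of the rule.

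On this instance, let the solver return $(\hat x^t,0)$ in round $t$ whenever that point is feasible. It is then optimal by Proposition \ref{prop:values}. Under \eqref{event}, induction on $t$ shows that the actual history is the one supplied above. Hence $z_T=r$.
\end{proof}

The point $(\hat x^t,0)$ stays optimal if any cuts are omitted from \eqref{master}. The solver can therefore return it in every solve between the $t$th and $(t+1)$st selections of bases. So the theorem also holds when cuts are added one at a time, as in \cite[Algorithm 2]{CL} with the bounds $\theta\ge0$.

Bases made of a scenario's own Benders cuts never improve the bound on these instances. Every vector $\pi$ in the span of $c$ and the Benders cut coefficients of scenario $s$ takes equal values on the two members of each pair. Start from $\hat x^0$, add the leaves of the $r/8$ pairs of batch $0$ with the smallest values, and remove the hubs of the $r/8$ pairs with the largest values. As in Lemma \ref{lem:hide}, this shows that $(\hat x^0,0)$ satisfies all cuts from that span. The instance with one batch, $r=8$ and $N=\lfloor n/8\rfloor$ therefore has ratio $\Omega(n)$ for such bases, for every basis size and number of rounds.

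\subsection{Bases Common to All Scenarios}

Theorem \ref{thm:local} relies on the limited information available to a scenario. We next allow the subspaces to be chosen with complete knowledge of the instance, but require all scenarios to draw them from one list. Tie-breaking plays no role here.

We use the following form of the $\epsilon$-net theorem \cite{BEHW}. Suppose a family of sets induces at most $\Phi$ subsets on any $2r$ points, where $r\ge16$. Then $r$ independent samples from a distribution miss some member of probability greater than $1/2$ with probability at most $2\Phi2^{-r/4}$.

\begin{thm}\label{thm:shared}
Let $n\ge2$ and let $r$ be given by \eqref{def:r}. There is a covering instance with $n$ first-stage variables, $n^r$ scenarios and continuous recourse for which $z_D\ge n/r$ and the following holds. For every list of at most $L$ subspaces of dimension at most $K$, the master problem in which every scenario uses the entire list has value at most $3$.
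\end{thm}
\begin{proof}
Let $c=\one$, with no first-stage constraints. The scenarios are the tuples $s=(s_1,\dots,s_r)\in[n]^r$, with equal probabilities, and
\[
Q_s(x)=\min\Big\{ny:\ y\ge1-n\sum_{j=1}^rx_{s_j},\ y\ge0\Big\}.
\]
For binary $x$, this is $n$ if all $x_{s_j}$ are zero, and $0$ otherwise. The inequality $\theta_s+(n/r)\sum_jx_{s_j}\ge n/r$ is valid for $E^s$. Averaging over $s$ gives $z_D\ge n/r$.

For $\pi\in\R^n$, let $I(\pi)=\{i:\pi_i\le(2/n)\|\pi^+\|_1\}$. This set has more than $n/2$ elements, and its complement belongs to $\mathcal J(V)$ whenever $\pi\in V$. Call $s$ \emph{good} if, for every $\pi$ in every listed subspace, some $s_j$ lies in $I(\pi)$. By Lemma \ref{lem:count} and the $\epsilon$-net theorem, the other scenarios have total probability at most
\[
2Le^{r/16}2^{-r/4}\le Le^{-r/16}\le n^{-3}.
\]

Set $\hat x=(2/n)\one$. Set $\hat\theta_s=0$ if $s$ is good and $\hat\theta_s=n$ otherwise. This point has objective value at most $3$. It satisfies the Benders cuts, because the recourse LP has value zero at $\hat x$. If $s$ is not good, then $(\hat x,n)\in\conv(E^s)$. If $s$ is good and $\pi$ lies in a listed subspace, choose $s_j\in I(\pi)$ and let $\xi$ be the indicator vector of $\{s_j\}\cup\{i:\pi_i<0\}$. Then $(\xi,0)\in E^s$ and
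\[
\pi^\top\xi\le(2/n)\|\pi^+\|_1-\|\pi^-\|_1\le\pi^\top\hat x .
\]
So $(\hat x,0)$ satisfies \eqref{cut} for every $\pi_0\ge0$.
\end{proof}

\section{Selection of Near-Optimal Bases}

We now give rules that match the lower bounds, up to constant or logarithmic factors. All instances in this section are covering instances.

\subsection{Bases Fixed in Advance}

For an integer $1\le b\le n$, partition $[n]$ into $b$ blocks of size at most $\lceil n/b\rceil$. Define $F\in\R^{b\times n}$ by $F_{ji}=c_i$ if $i$ is in block $j$, and $F_{ji}=0$ otherwise. Then $Fx$ lists the first-stage cost of $x$ by block, and $\one^\top F=c^\top$.

\begin{lem}\label{lem:dom}
Let $U\in\R^b$, and suppose $(\xi^s,\theta_s)\in\conv(E^s)$ and $F\xi^s\le U$ for all $s\in S$. Then
\[
z_D\le\lceil n/b\rceil\,\one^\top U+\sum_{s\in S}p_s\theta_s .
\]
\end{lem}
\begin{proof}
Set $x_i=\min\{1,U_j/c_i\}$ for $i$ in block $j$. Then $\xi^s\le x\le\one$ for all $s$, and $c^\top x\le\lceil n/b\rceil\one^\top U$. The affine map that sets one first-stage coordinate to $1$ sends $E^s$ into itself, and hence sends $\conv(E^s)$ into itself. By convexity we can raise the coordinates of $\xi^s$ to those of $x$, one at a time, without leaving $\conv(E^s)$. So $(x,\theta)$ is feasible in \eqref{zD}.
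\end{proof}

\begin{prop}\label{prop:static}
Suppose all scenarios use the following subspaces, which depend only on $c$.
\begin{enumerate}
\item[(a)] The row space of $F$, which has dimension at most $b$, gives $z_D\le\lceil n/b\rceil z_1$.
\item[(b)] The spans of the single vectors $F^\top\lambda$ with $\lambda\in\mathbb Z_+^b$ and $\one^\top\lambda\le2b$, used one per round, give $z_D\le2\lceil n/b\rceil z_T$ for $T\ge8^b$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $(x,\theta)$ be the last master solution. In (a), the witnesses satisfy $F\xi^s=Fx$, so Lemma \ref{lem:dom} applies with $U=Fx$.

In (b) there are $\binom{3b}{b}\le8^b$ vectors $\lambda$, so all of them are used. Let $U=Fx+(c^\top x/b)\one$, so that $\one^\top U=2c^\top x$. Fix $s$ and any $\mu\in\R_+^b$ with $\one^\top\mu=b$. Round $\mu$ up to an integer vector $\lambda$, and let $\xi$ be a witness for the span of $F^\top\lambda$. Then
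\[
\mu^\top F\xi\le\lambda^\top F\xi=\lambda^\top Fx\le\mu^\top Fx+c^\top x=\mu^\top U .
\]
Hence the polytope $\{F\xi:(\xi,\theta_s)\in\conv(E^s)\}$ cannot be strictly separated from $\{u:u\le U\}$. The two sets therefore meet, and Lemma \ref{lem:dom} applies.
\end{proof}

\begin{cor}\label{cor:static}
Let $\ln n\le K\le n$. The best worst-case ratio $z_D/z_T$ over covering instances is $\Theta(1+n/(K+\log T))$ for nonadaptive local rules. The same holds for rules that use the whole instance but give all scenarios the same subspace in each round. Neither statement depends on tie-breaking.
\end{cor}
\begin{proof}
For the upper bounds use Proposition \ref{prop:static}(a) with $b=K$ or, if $T\ge8$, part (b) with $b=\min\{n,\lfloor\log_8T\rfloor\}$. A nonadaptive rule can announce all of its $T$ subspaces in one round, and its final bound does not depend on which master solutions are returned. So Theorem \ref{thm:local}, with one round and $L=T$, gives the first lower bound. Theorem \ref{thm:shared} with $L=T$ gives the second.
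\end{proof}

Taking $L=\binom MK$ instead limits the selection of $K$ vectors from a pool of size $M$. Suppose the pool is common to all scenarios, or is built by each scenario in advance. Even after the cuts from every $K$-subset of the pool have been added, the ratio can be $\Omega(n/(K\log(eM/K)+\log n))$.

\subsection{A Sketching Matrix}

To do better, we average witnesses over rounds. By Lemma \ref{lem:dom}, it suffices to keep the average witness of every scenario below one common vector of small total cost. We use exponential weights for this purpose, as in algorithms for fractional packing and covering \cite{PST}. The number of rounds such a method needs is proportional to the largest change of one coordinate in one round. We use a larger basis to reduce this quantity. The following lemma will confine all large coordinates to a small set that is the same for every scenario and can be paid for separately.

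For a $0$--$1$ matrix $G$ with $b$ nonzero columns and $u\in\R_+^b$, define
\[
\bar u_i=\min\{(Gu)_j:G_{ji}=1\},\qquad i\in[b].
\]
This is the count-min estimate of Cormode and Muthukrishnan \cite{CM}. Every $v\ge0$ with $Gv=Gu$ satisfies $v\le\bar u$.

\begin{lem}\label{lem:sketch}
Let $1\le k\le b$ and $0<\epsilon\le1/10$. There is a matrix $G\in\{0,1\}^{m\times b}$ with equal positive column sums and $m=O(\epsilon^{-2}k\ln(eb/k))$ such that, for all $H\subseteq[b]$ with $|H|=k$ and all $u,v\in\R_+^b$:
\begin{enumerate}
\item[(a)] $\bar u(H)\le u(H)+\epsilon\,\one^\top u$;
\item[(b)] if $Gu=Gv$, then $(1-\epsilon)\,v([b]\setminus H)\le u([b]\setminus H)$.
\end{enumerate}
\end{lem}
Part (b) is a form of the null space property of expander matrices \cite[Lemma 16]{BGIKS}. The proof of (a) uses expansion arguments familiar from LP decoding \cite{FMSSW}.

\begin{proof}
If $k>b/4$, take the identity matrix. Otherwise let $\gamma=\epsilon/2$. By \cite[Proposition 6]{BGIKS}, there is a bipartite graph with left vertex set $[b]$, left degree $D$ and $m=O(\epsilon^{-2}k\ln(eb/k))$ right vertices, whose neighborhoods satisfy
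\begin{equation}\label{expand}
|\Gamma(J)|\ge(1-\gamma/2)D|J|\qquad\text{for all }J\subseteq[b]\text{ with }|J|\le2k .
\end{equation}
Let $G$ be its adjacency matrix, with rows indexed by right vertices.

(a) Start with $H'=H$. As long as some left vertex outside $H'$ has more than $\gamma D$ neighbors in $\Gamma(H')$, add it to $H'$. After $k$ additions we would have $|H'|=2k$ and $|\Gamma(H')|<kD+k(1-\gamma)D$, contrary to \eqref{expand}. So the process stops with $|H'|<2k$.

For nonempty $J\subseteq H'$, at least $2|\Gamma(J)|-D|J|\ge(1-\gamma)D|J|$ right vertices have exactly one neighbor in $J$. Thus some $i\in J$ has at least $(1-\gamma)D$ neighbors outside $\Gamma(J\setminus\{i\})$. Call this set of neighbors $\Gamma_i$ and delete $i$ from $J$. Starting from $J=H'$ and repeating, we obtain disjoint sets $\Gamma_i\subseteq\Gamma(\{i\})$, $i\in H'$, each of size at least $(1-\gamma)D$.

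Every left vertex $l$ has at most $\gamma D$ neighbors in $\bigcup_{i\in H\setminus\{l\}}\Gamma_i$. For $l\in H'$ this holds because these neighbors lie outside $\Gamma_l$. For $l\notin H'$ it holds because the process has stopped. Bounding $\bar u_i$ by the average of $(Gu)_j$ over $j\in\Gamma_i$, we get
\[
\bar u(H)\le u(H)+\sum_{l=1}^bu_l\sum_{i\in H\setminus\{l\}}\frac{|\Gamma(\{l\})\cap\Gamma_i|}{|\Gamma_i|}\le u(H)+\frac{\gamma}{1-\gamma}\,\one^\top u .
\]
This proves (a), since $\gamma/(1-\gamma)\le\epsilon$.

(b) Let $u'=(u-v)^+$ and $v'=(v-u)^+$. Then $Gu'=Gv'$, so $u'$ and $v'$ have the same sum $\sigma$. Both are bounded by $\overline{v'}$ and their supports are disjoint, so $u'+v'\le\overline{v'}$. Part (a) applied to $v'$ gives $u'(H)\le\epsilon\sigma$. Therefore
\[
u'([b]\setminus H)\ge(1-\epsilon)\sigma\ge(1-\epsilon)\,v'([b]\setminus H).
\]
Adding the componentwise minimum of $u$ and $v$ to both $u'$ and $v'$ gives (b).
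\end{proof}

\subsection{Adaptive Bases}

Algorithm \ref{alg} states the rule. For $k\ge2$ it uses the matrix $G$ of Lemma \ref{lem:sketch}. For $k=1$ we simplify it by taking $G=\one^\top$ and $J=H_t=\emptyset$, so that the basis has only the two vectors $c$ and $F^\top w$.

\begin{algorithm}[hbt]
\caption{Local basis selection for scenario $s$.}\label{alg}
\KwIn{$\epsilon$, $k$, and the matrices $F$ and $G$}
Set $\eta\gets\epsilon k/2$, $\kappa\gets1+5\epsilon$ and $d\gets0\in\R^b$\;
\For{$t=1,\dots,T$}{
Set $w_i\gets e^{\eta d_i}$ for $i\in[b]$, and let $J$ index $k$ largest entries of $d$\;
Select the subspace $V$ spanned by the rows of $GF$, the rows of $G\diag(w)F$, and the rows of $F$ indexed by $J$\;
Receive $(x^t,\theta^t)$, and stop if $c^\top x^t=0$\;
Find a witness $\xi^{s,t}$ for $(x^t,\theta_s^t)\in P_s(V)$\;
Set $u^t\gets Fx^t/c^\top x^t$ and $v^{s,t}\gets F\xi^{s,t}/c^\top x^t$\;
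Let $H_t$ index the $k$ largest entries of $\bar u^t$, with ties broken by index\;
Set $d_i\gets d_i+v_i^{s,t}-\kappa u_i^t$ for all $i\notin H_t$\;
}
\end{algorithm}

The witness needs no integer programs beyond those used in separation. Once \cite[Algorithm 1]{CL} certifies that $V$ contains no violated cut, the argument of Lemma \ref{lem:witness} applies to the solutions it has stored. An LP then gives a witness as a convex combination of those solutions.

\begin{thm}\label{thm:upper}
There is an absolute constant $C\ge1$ such that the following holds. Let $0<\epsilon\le1/10$, $1\le k\le b\le n$ and
\[
T\ge2\epsilon^{-2}(b/k)\ln(eb/k).
\]
Algorithm \ref{alg} is a local rule. Its subspaces have dimension at most $C\epsilon^{-2}k\ln(eb/k)$, and at most $2$ if $k=1$. For every covering instance and every choice of optimal master solutions,
\[
z_D\le(1+7\epsilon)\lceil n/b\rceil\,z_T .
\]
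\end{thm}
\begin{proof}
The rule is local by construction. For $k\ge2$ its dimension is at most $2m+k$, where $m$ is as in Lemma \ref{lem:sketch}. Since $G$ has equal column sums, every selected subspace contains $c$. If $c^\top x^t=0$ in some round, then all witnesses are zero, and Lemma \ref{lem:dom} with $U=0$ gives $z_D\le z_t$. We may thus assume $c^\top x^t>0$ for all $t$.

Fix a scenario $s$ and a round $t$, and write $u=u^t$, $v=v^{s,t}$ and $H=H_t$. We have $\one^\top u=1$, and the definition of a witness gives
\begin{equation}\label{three}
Gv=Gu,\qquad G\diag(w)v=G\diag(w)u,\qquad v_i=u_i\quad(i\in J).
\end{equation}
We claim that
\begin{equation}\label{light}
u_i,v_i\le\frac2k\quad(i\notin H),\qquad\text{and}\qquad(1-\epsilon)\sum_{i\notin H}w_iv_i\le\sum_{i\notin H}w_iu_i .
\end{equation}
For $k=1$ both statements are immediate from \eqref{three}. For $k\ge2$, Lemma \ref{lem:sketch}(a) gives $\bar u(H)\le1+\epsilon$. As $H$ indexes the $k$ largest entries of $\bar u$, every other entry is at most $2/k$. The first statement follows from $u,v\le\bar u$. The second is Lemma \ref{lem:sketch}(b) applied to $\diag(w)u$ and $\diag(w)v$.

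We next show that $\one^\top w$ does not increase. For $i\notin H$, put $\alpha=\eta v_i\in[0,\epsilon]$ and $\alpha'=\eta\kappa u_i\in[0,\kappa\epsilon]$. Since $|\alpha-\alpha'|\le1$,
\[
e^{\alpha-\alpha'}\le1+(\alpha-\alpha')+(\alpha-\alpha')^2\le1+(1+\epsilon)\alpha-(1-\kappa\epsilon)\alpha' .
\]
By \eqref{light}, the update therefore changes $\one^\top w$ by at most
\[
\eta\Big(\frac{1+\epsilon}{1-\epsilon}-\kappa(1-\kappa\epsilon)\Big)\sum_{i\notin H}w_iu_i .
\]
This is nonpositive, because $\kappa\le3/2$ and $(1+\epsilon)/(1-\epsilon)\le1+\frac52\epsilon\le\kappa-\kappa^2\epsilon$. Hence $\one^\top w\le b$ throughout.

By \eqref{three}, the update does not increase $d_i$ for $i\in J$. For $i\notin J$ we have $w_i\le b/k$ before the update, and $d_i$ increases by at most $2/k$. By induction, at all times and for all $i$,
\begin{equation}\label{backlog}
d_i\le\frac{\ln(b/k)}{\eta}+\frac2k\le\frac{2\ln(eb/k)}{\epsilon k}\le\frac{\epsilon T}{b}.
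\end{equation}

We now construct the common upper bound. Define $\omega^t\in\R^b$ by $\omega_i^t=\bar u_i^t$ for $i\in H_t$ and $\omega_i^t=\kappa u_i^t$ otherwise. This vector depends only on $x^t$, and not on $s$. Lemma \ref{lem:sketch}(a) gives $\one^\top\omega^t\le\kappa+\epsilon=1+6\epsilon$, which also holds when $H_t=\emptyset$. For each coordinate $i$, use $v_i^{s,t}\le\bar u_i^t$ in the rounds with $i\in H_t$, and use \eqref{backlog} for the sum over the other rounds. This gives, for every $s\in S$,
\[
\sum_{t=1}^Tv^{s,t}\le U:=\sum_{t=1}^T\omega^t+\frac{\epsilon T}{b}\one,\qquad\text{where}\quad\one^\top U\le(1+7\epsilon)T .
\]

Finally, let $Z=\sum_{t}1/c^\top x^t$ and $\lambda_t=1/(Z\,c^\top x^t)$. These weights sum to one, and $\sum_t\lambda_tc^\top x^t=T/Z$. The point $\sum_t\lambda_t(\xi^{s,t},\theta_s^t)$ lies in $\conv(E^s)$, and
\[
F\sum_t\lambda_t\xi^{s,t}=\frac1Z\sum_tv^{s,t}\le\frac UZ .
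\]
Lemma \ref{lem:dom}, together with $\theta^t\ge0$ and $z_t\le z_T$, now yields
\[
z_D\le\sum_{t=1}^T\lambda_t\Big((1+7\epsilon)\lceil n/b\rceil\,c^\top x^t+\sum_{s\in S}p_s\theta_s^t\Big)\le(1+7\epsilon)\lceil n/b\rceil\,z_T.\qedhere
\]
\end{proof}

Let $\rho(n,K,T)$ be the infimum of the numbers $\rho\ge1$ for which some local rule guarantees $z_D\le\rho z_T$. The guarantee must hold for all covering instances with $n$ first-stage variables and all choices of optimal master solutions.

\begin{cor}\label{cor:main}
For $2\le K\le n$ and $T\ge1$,
\[
\Omega\Big(1+\frac{n}{(K+\log n)T}\Big)\ \le\ \rho(n,K,T)\ \le\ O\Big(1+\frac{n\log^2(2T)}{KT}\Big).
\]
Moreover, for $0<\epsilon\le1$, we have $\rho(n,K,T)\le1+\epsilon$ for some $T=O(\epsilon^{-4}(n/K)\log^2n)$.
\end{cor}
\begin{proof}
For the lower bound, apply Theorem \ref{thm:local} with $L=1$ and $N=\lfloor n/(r(T+1))\rfloor$. If $N<9$, the claim follows from $\rho\ge1$.

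For the upper bound, let $\ell=\ln(eT)$. If $T<200\ell$, then $T$ is bounded by a constant and Proposition \ref{prop:static}(a) suffices. Otherwise apply Theorem \ref{thm:upper} with accuracy parameter $1/10$ and
\[
k=\max\{1,\lfloor K/(100C\ell)\rfloor\},\qquad b=\min\{n,\lfloor kT/(200\ell)\rfloor\}.
\]
Then $k\le b\le kT$, so $\ln(eb/k)\le\ell$. Hence the dimension is at most $K$ and the condition on $T$ holds. Either $b=n$ or $b=\Omega(KT/\ell^2)$, which gives the bound.

For the last claim, apply Theorem \ref{thm:upper} with accuracy parameter $\epsilon/10$, $b=n$ and $k=\max\{1,\lfloor\epsilon^2K/(100C\ln(en))\rfloor\}$.
\end{proof}

\section{Conclusion}

For covering instances and local rules, the worst-case strength of restricted Lagrangian cuts is governed by the product $KT$, up to logarithmic factors. Under worst-case tie-breaking, a scenario needs about $n$ basis vectors in total to guarantee a constant fraction of the dual bound. About $n$ also suffice, even in bases of size two. For $K$ well below $n$, the number of rounds becomes exponential in $n$ if each scenario fixes its bases in advance or if all scenarios use the same bases.

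Several questions remain. A factor $\log^2(2T)$ separates the bounds in Corollary \ref{cor:main} when $K\ge\log n$. Theorem \ref{thm:local} does not cover a master problem that deliberately returns central solutions, or scenario-specific bases built from the cuts of other scenarios, and either might reduce the number of rounds. The upper bounds use monotonicity and do not cover first-stage budget constraints. Finally, we have not tested Algorithm \ref{alg} computationally. The rows of $F$ are available at no cost, and adding them to a pool of Benders coefficients would be a simple first experiment.

\end{document}
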